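\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\curl}{curl}
\newcommand{\ess}{\operatorname{spec}_{\mathrm{ess}}}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\calH}{\mathcal H}
\newcommand{\calC}{\mathcal C}
\newcommand{\calL}{\mathcal L}
\newcommand{\Sa}{S_{\mathrm a}}
\newcommand{\Gw}{\Gamma_{\mathrm w}}
\newcommand{\Gp}{\Gamma_{\mathrm p}}
\newcommand{\Ls}{L^{\sharp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\<}{\langle}
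\renewcommand{\>}{\rangle}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{(\!(#1,#2)\!)}

\title{The available storage of Oseen flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much of the kinetic energy of an Oseen flow can be recovered through its boundary port. The domain is bounded and Lipschitz, with a no-slip wall and a velocity--stress port, and the convection field is bounded, divergence-free and tangential. Exactly the potential flows are fully recoverable. On their orthogonal complement, the recoverable fraction is the Rayleigh quotient of an operator $Q$. If the boundary is of class $C^1$, we prove that the essential spectrum of $Q$ is $[0,1/\sqrt2]$, whatever the dimension, the shape, the viscosity, the convection field and the size of the port. On Lipschitz domains the essential spectrum still contains this interval. In dimension three and higher, sharp edges in the port can move its maximum arbitrarily close to one.
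\end{abstract}

\maketitle

\section{Introduction}
Reis and Schaller \cite{RS} describe Oseen flows by a port-Hamiltonian model. Its Hamiltonian is the kinetic energy, and its port variables are the velocity and the normal stress at an inlet and an outlet. The energy balance shows that no more than the initial kinetic energy can be withdrawn through the port. The purpose of this article is to find out how much can actually be withdrawn. In the terminology of Willems \cite{Wil}, we ask for the \emph{available storage}.

The answer involves a universal constant. Split the initial velocity into a potential flow and a field with vanishing normal trace, which we call the vortical part. The energy of the first part is fully recoverable. For the second part, the recoverable fraction is the Rayleigh quotient of a nonnegative injective operator $Q$ with $\|Q\|<1$. Our main result, Theorem~\ref{thm:main}, states that
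\begin{equation}\label{eq:main}
\ess Q=\big[0,\tfrac1{\sqrt2}\big]
\end{equation}
on every bounded $C^1$ domain with a nonempty wall and a nonempty port, and for every convection field admitted in \cite{RS}. Thus, for each $\eps>0$ and apart from finitely many modes, at most the fraction $1/\sqrt2+\eps$ of the vortical energy can be recovered. Thin shear layers at the port come arbitrarily close to the fraction $1/\sqrt2$. The inclusion ``$\supset$'' in \eqref{eq:main} holds on all bounded Lipschitz domains, whereas ``$\subset$'' can fail on them in dimension $d\ge3$.

General results on storage functions of infinite-dimensional systems can be found in \cite{BHK,Reis}, and descriptor systems are treated in \cite{CGH}. Related optimal control problems are studied in \cite{PSFMW,HJ}. For finite physical networks, the available storage is computed and compared with the Hamiltonian in \cite{vdS}. In linear viscoelasticity it is known as the maximum recoverable work, and it can be obtained by Wiener--Hopf factorization \cite{BO,FG}. Closest to \eqref{eq:main} is a fact from prediction theory. The extremal storage functions of a passive system encode the canonical correlations between past and future of a stationary process \cite{DP}. For the spectral density $|\omega|^{1/2}$, which belongs to diffusion on a half-line, the angle between past and future in the sense of Helson and Szeg\H{o} \cite{HS} is $\pi/4$, by the known norms of singular integrals with power weights \cite{GK}. We therefore claim no novelty for the constant in this scalar model. To our knowledge, the available storage of a viscous flow in a domain has not been analyzed before. No explicit factorization is at hand there, and the pressure lets the port act instantly on the whole fluid, including the boundary layers at the wall.

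Section~\ref{sec:shear} explains the constant by means of a shear flow. In Section~\ref{sec:storage} we express the available storage by a trace norm. Section~\ref{sec:main} contains a sharp high-frequency inequality for time-harmonic Stokes flows, which we then combine with a causality argument to prove the main result. We first fix notation and the model.

Points are denoted by $\xi=(\xi',\xi_d)\in\R^d$, the unit vectors by $e_j$, and the outward normal by $\mathrm n$. For a vector field $v$, $\nabla v$ is the Jacobian and $\curl v=\nabla v-\nabla v^\top$. The divergence of a matrix is taken row-wise. We write $\|\cdot\|$ for the spatial $L^2$-norm, and $\<\cdot,\cdot\>$ for its inner product and for duality products.

Let the boundary $\Gamma$ of $\Omega\subset\R^d$ consist of a wall $\Gw$ and a port $\Gp$. In \cite{RS}, the latter is $\Gamma_{\mathrm{in}}\cup\Gamma_{\mathrm{out}}$. With constant density $\rho>0$ and viscosity $\mu>0$, and with convection field $b$, the equations are
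\begin{equation}\label{eq:oseen}
\begin{gathered}
\rho\dot v=\div\sigma+\rho(b\cdot\nabla)v,\qquad \div v=0,\qquad v|_{\Gw}=0,\\
\sigma=\mu(\nabla v+\theta\nabla v^\top)-PI.
\end{gathered}
\end{equation}
The Cauchy stress ($\theta=1$) and the pseudostress ($\theta=0$) both occur in \cite{RS}. Their normal traces differ, so we allow any $\theta\in[0,1]$. The kinetic energy and the available storage of an initial velocity $x$ are
\begin{equation}\label{eq:Sa}
\calH(x)=\frac\rho2\|x\|^2,\qquad
\Sa(x)=\sup\Big\{-\int_0^T\!\!\int_{\Gp}\sigma\mathrm n\cdot v\ \Big|\ T>0,\ v\text{ solves \eqref{eq:oseen}},\ v(0)=x\Big\}.
\end{equation}
It is irrelevant here which port variables are declared to be inputs. Replacing $t$ by $\mu t/\rho$ and $b$ by $\rho b/\mu$ leaves $\Sa/\calH$ unchanged, so from now on $\rho=\mu=1$.

\section{Formal derivation of the constant: Shear flow over a plate}\label{sec:shear}
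Let $b=0$, and consider $v=f(t,z)e_1$ in the half-space $z=\xi_d>0$, whose whole boundary is the port. Then $f$ solves the heat equation, and the power withdrawn per unit area is $ff_z|_{z=0}$. To withdraw as much as possible, one has to minimize the dissipation $\iint f_z^2$. Formally, the optimality condition is that there is a decaying function $g$ with
\[
f_t=f_{zz},\quad g_t=-g_{zz}\quad\text{for }z>0,\qquad g=f,\quad g_z=-f_z\quad\text{at }z=0.
\]
This gives $\frac{\mathrm d}{\mathrm dt}\<f,g\>=-2ff_z|_{z=0}$, so the recovered energy is $\frac12\<f(0),g(0)\>$. Solutions are $f(t)=\calC(e^{-k^2t}\beta)$ and $g(t)=\calL(e^{-k^2t}\beta)$, where
\[
(\calC\beta)(z)=\int_0^\infty(\cos kz+\sin kz)\beta(k)\dd k,\qquad
(\calL\beta)(z)=\int_0^\infty e^{-kz}\beta(k)\dd k.
\]
Hence $\calL\calC^{-1}$ plays the role of $Q$. The later proofs use only the following lemma, and not the formal argument.

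\begin{lem}\label{lem:mellin}
Let $\kappa\in[0,1/\sqrt2]$ and $\eps>0$. There is a real $\beta\in C_c^\infty(0,\infty)$ with $\|\calC\beta\|=1$, $\|\calL\beta\|\le1/\sqrt2$ and $\|\calL\beta-\kappa\,\calC\beta\|\le\eps$ in $L^2(0,\infty)$.
\end{lem}
\begin{proof}
Let $\tilde\beta$ be the Mellin transform of $\beta$, and let $s=\frac12+i\nu$. With Euler's gamma function, the Mellin transforms of $\calL\beta$ and $\calC\beta$ are
\[
\Gamma(s)\tilde\beta(1-s),\qquad
\big(\cos\tfrac{\pi s}2+\sin\tfrac{\pi s}2\big)\Gamma(s)\tilde\beta(1-s)=\sqrt2\cosh\tfrac{\pi\nu}2\;\Gamma(s)\tilde\beta(1-s).
\]
Since $|\Gamma(s)|^2=\pi/\cosh\pi\nu$, Plancherel's theorem shows that $\calC$ is an automorphism of $L^2(0,\infty)$. It also shows that the real operator $\calL\calC^{-1}$ is unitarily equivalent to multiplication by $(\sqrt2\cosh\frac{\pi\nu}2)^{-1}$. Its spectrum is thus $[0,1/\sqrt2]$, and the claim follows by density.
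\end{proof}

\section{Available storage as a trace norm}\label{sec:storage}

\subsection{Assumptions and spaces}\label{sec:ass}
The following is assumed in the rest of the article.
\begin{itemize}
\item $\Omega\subset\R^d$, $d\ge2$, is a bounded connected Lipschitz domain.
\item $\Gw\subset\Gamma$ is relatively open, and both $\Gw$ and $\Gp=\Gamma\setminus\overline{\Gw}$ are nonempty.
\item $b\in L^\infty(\Omega;\R^d)$ has vanishing divergence and normal trace, and $\theta\in[0,1]$.
\end{itemize}
Let $V$ be the space of divergence-free fields in $H^1(\Omega;\R^d)$ that vanish on $\Gw$, and let $V_0=V\cap H^1_0$. Their closures in $L^2$ are $X$ and $X_0$. The orthogonal projection $\PP$ of $L^2$ onto $X_0$ has kernel $\nabla H^1(\Omega)$, so $X\ominus X_0$ consists of the potential flows in $X$. Any $f\in H^{-1}$ that annihilates $V_0$ is of the form $\nabla P$ with $\|P\|\le C\|f\|_{H^{-1}}$. See \cite[Chap.~I, \S2]{GR} for these facts. Set
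\[
a(v,w)=\<\nabla v+\theta\nabla v^\top,\nabla w\>,\qquad
a(v)=a(v,v)=(1-\theta)\|\nabla v\|^2+\tfrac\theta2\|\nabla v+\nabla v^\top\|^2 .
\]
Integration by parts gives $a(v,\eta)=\<\nabla v,\nabla\eta\>$ for $v\in V$ and $\eta\in H^1_0$. By the inequalities of Korn and Poincar\'e, $a$ is an equivalent inner product on $V$. We use it to norm $V$, $V_0$ and their duals, and we embed $V\subset X\subset V^*$.

Let $A:V\to V^*$ be the Riesz isomorphism, and let $Bv=(b\cdot\nabla)v$. By \cite[Lem.~4.2]{RS}, $\<Bv,w\>=-\<Bw,v\>$ on $V$. In particular, $\|Bv\|_{V^*}\le C\|v\|$. We put
\[
Lv=\dot v+Av-Bv,\qquad \Ls\varphi=-\dot\varphi+A\varphi+B\varphi .
\]

\begin{defn}[Trajectory]\label{def:traj}
A \emph{trajectory} on $(0,T)$, $T\le\infty$, is a function $v\in L^2(0,T;V)\cap H^1(0,T;V^*)$ such that $(Lv)(t)$ lies in the annihilator $V_0^\perp\subset V^*$ for almost all $t$. The \emph{supplied energy} is
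\begin{equation}\label{eq:balance}
\int_0^T\<Lv,v\>\dd t=\calH(v(T))-\calH(v(0))+\int_0^Ta(v)\dd t .
\end{equation}
For $x\in X$, the supremum in \eqref{eq:Sa} is understood in this sense.
\end{defn}

\begin{rem}
If $v$ is a classical solution of \eqref{eq:oseen}, Green's identity shows that it is a trajectory and that $\<Lv,w\>=\<\sigma\mathrm n,w|_\Gamma\>$ for $w\in V$. So $\<Lv,v\>$ is the port power of \cite{RS}. Conversely, $Lv$ can be approximated by elements of $C_c^\infty((0,T);V_0^\perp)$. The corresponding trajectories are smooth in $t>0$ with values in $V$, they solve \eqref{eq:oseen} with some pressure $P(t)\in L^2(\Omega)$, and they give the same supremum. We do not use the system node formulation of \cite{RS}.
\end{rem}

Let $W=L^2(\R_+;V)\cap H^1(\R_+;V^*)$ and $W_0=W\cap L^2(\R_+;V_0)$. Elements of $W$ are continuous in $X$ and tend to zero at infinity. We write $\nrm{\cdot}$ and $\ip\cdot\cdot$ for the norm and inner product of square integrable functions of time with values in $V$ or in $V^*$. Integration by parts yields, for $v,\varphi\in W$,
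\begin{gather}
\int_0^\infty\<\Ls\varphi,v\>\dd t=\int_0^\infty\<Lv,\varphi\>\dd t+\<v(0),\varphi(0)\>,\label{eq:green}\\
\nrm{\Ls\varphi}^2=\nrm{\varphi}^2+\nrm{\dot\varphi-B\varphi}^2+\|\varphi(0)\|^2=\nrm{L\varphi}^2+2\|\varphi(0)\|^2.\label{eq:norms}
\end{gather}
By Lions' theorem \cite[Chap.~3]{LM}, the maps $v\mapsto(Lv,v(0))$ and $\Ls$ are isomorphisms from $W$ onto $L^2(\R_+;V^*)\times X$ and $L^2(\R_+;V^*)$, respectively.

\subsection{The efficiency operator}

\begin{lem}\label{lem:trace}
The map $\varphi\mapsto\varphi(0)$ is bounded from $W_0$ onto $X_0$.
\end{lem}
\begin{proof}
Only surjectivity needs a proof. The zero extension of $x\in X_0$ is divergence-free in $\R^d$. By \cite[Thm.~1.1]{CM}, applied to $(d-1)$-forms with support in $\overline\Omega$, we have $x=\div\Psi_0+h$ with a skew-symmetric $\Psi_0\in H^1_0(\Omega;\R^{d\times d})$ and a smooth $h\in V_0$. On Lipschitz domains, $[H^2_0,L^2]_{1/2}=H^1_0$, see \cite[Sec.~4]{CHM}. The trace theorem \cite[Chap.~1, \S3]{LM} therefore gives a skew-symmetric $\Psi\in L^2(\R_+;H^2_0)\cap H^1(\R_+;L^2)$ with $\Psi(0)=\Psi_0$. Since $\<\div\Psi,w\>=-\<\Psi,\nabla w\>$ for all $w\in V$, the function $\varphi=\div\Psi+e^{-t}h$ lies in $W_0$, and $\varphi(0)=x$.
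\end{proof}

For $x\in X_0$, let $Ex$ minimize $\nrm{\Ls\varphi}$ among all $\varphi\in W_0$ with $\varphi(0)=x$. By Lemma~\ref{lem:trace}, $E:X_0\to W_0$ is linear and bounded. Define a bounded self-adjoint operator $M$ on $X_0$ by $\<Mx,x\>=\nrm{\Ls Ex}^2$. Minimality and \eqref{eq:norms} give $M\ge2$ and
\begin{equation}\label{eq:EL}
\ip{\Ls Ex}{\Ls\eta}=\<Mx,\eta(0)\>,\qquad \ip{LEx}{L\eta}=\<(M-2)x,\eta(0)\>\qquad\forall\,\eta\in W_0 .
\end{equation}
We call $Q:=I-2M^{-1}$ the \emph{efficiency operator}. An index $b$ is added where the convection field matters.

\begin{prop}[Available storage]\label{prop:formula}
For all $x\in X$,
\[
\Sa(x)=\tfrac12\|x-\PP x\|^2+\tfrac12\<Q\PP x,\PP x\>.
\]
\end{prop}
\begin{proof}
If a trajectory on $(0,T)$ is continued with $Lv=0$, it dissipates exactly $\calH(v(T))$ after time $T$. Hence \eqref{eq:balance} gives $\Sa(x)=\calH(x)-\inf\nrm v^2$, where the infimum is over the trajectories on $\R_+$ with $v(0)=x$. These form a translate of the space $Z$ of trajectories starting at zero.

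By \eqref{eq:green}, $\Ls\varphi$ annihilates $Z$ if and only if $\varphi\in W_0$. The closure of the translate in $L^2(\R_+;V)$ thus consists of all $v$ with
\[
\int_0^\infty\<\Ls\eta,v\>\dd t=\<x,\eta(0)\>\qquad\forall\,\eta\in W_0.
\]
By \eqref{eq:EL}, $v=A^{-1}\Ls EM^{-1}\PP x$ belongs to this set. It is orthogonal to $Z$, so the infimum equals $\nrm v^2=\<M^{-1}\PP x,\PP x\>$.
\end{proof}

\begin{lem}\label{lem:compact}
For any two admissible convection fields $b$ and $b'$, the operator $M_b-M_{b'}$ is compact. If $x_n\rightharpoonup0$ in $X_0$, then $Ex_n\to0$ in $L^2(1,\infty;V)\cap H^1(1,\infty;V^*)$.
\end{lem}
\begin{proof}
Let $\varphi_n=E_bx_n$. By the Aubin--Lions lemma, $\varphi_n\to0$ in $L^2(0,1;X)$. With $\chi(t)=\max(1-t,0)$, it follows that $\nrm{\Ls_{b'}(\chi\varphi_n)-\chi\Ls_b\varphi_n}\to0$. Therefore
\[
\<M_{b'}x_n,x_n\>\le\nrm{\Ls_{b'}(\chi\varphi_n)}^2\le\<M_bx_n,x_n\>+o(1).
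\]
By symmetry, $\<(M_b-M_{b'})x_n,x_n\>\to0$ for every weakly null sequence, which proves compactness. For $b'=b$, the same estimate and \eqref{eq:EL} give
\[
\nrm{\Ls((1-\chi)\varphi_n)}^2=\nrm{\Ls(\chi\varphi_n)}^2-\nrm{\Ls\varphi_n}^2\to0.\qedhere
\]
\end{proof}

\section{Recoverable energy of Oseen flows}\label{sec:main}

\subsection{Time-harmonic flows}
In this part, fields are complex-valued, $\omega\in\R\setminus\{0\}$, and $\|\eta\|_\omega^2=\|\nabla\eta\|^2+|\omega|\|\eta\|^2$. On a domain $D$ above a Lipschitz graph, we define $a$ and $V_0(D)$ as before. By $\PP_D$ we denote the orthogonal projection whose kernel consists of all square integrable gradients.

We need two facts on the half-space $D=\R^d_+$.
\begin{enumerate}[(i)]
\item If $w$ and $\curl w$ are in $L^2$, then $\PP_Dw\in H^1$ and $\|\nabla\PP_Dw\|\le\|\curl w\|$.
\item If $v\in H^1$, there is a gradient $\nabla\phi\in H^1$ with $\Delta\phi=\div v$ and $\|\nabla^2\phi\|=\|\div v\|$.
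\end{enumerate}
Both follow from the Helmholtz decomposition in $\R^d$. For (i), extend the tangential components evenly and the normal one oddly. For (ii), use the opposite parities.

\begin{lem}\label{lem:half}
Let $D=\R^d_+$, and let $v\in H^1(D)$ be divergence-free with $i\omega\<v,\eta\>+\<\nabla v,\nabla\eta\>=0$ for all $\eta\in V_0(D)$. Then $|\omega|\,\|\PP_Dv\|^2\le a(v)$.
\end{lem}
\begin{proof}
We take the Fourier transform in $\xi'$ and prove the inequality for almost every frequency. After an orthogonal change of the tangential coordinates, the frequency is $ke_1$ with $k>0$. Norms now refer to $z=\xi_d\in\R_+$, and $\partial=\partial_z$. Let $m^2=k^2+i\omega$ with $\operatorname{Re}m>0$. Since $(i\omega-\Delta)\curl v=0$, all entries of $\widehat{\curl v}$ are multiples of $e^{-mz}$.

For $1<j<d$, one of these entries is $ik\hat v_j$. Hence $\hat v_j$ is unchanged by $\PP_D$, and its contribution to $a(v)$ is $(|m|^2+k^2)\|\hat v_j\|^2\ge|\omega|\|\hat v_j\|^2$.

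For the other two components, set $u_\pm=\hat v_1\pm i\hat v_d$ and $\zeta=\partial\hat v_1-ik\hat v_d$. From $\partial\hat v_d=-ik\hat v_1$ we get $(\partial\mp k)u_\pm=\zeta$. In particular, $u_+=-\zeta/(m+k)$. The contribution of these components to $a(v)$ is
\begin{equation}\label{eq:inplane}
\tfrac{1+\theta}4\big(\|(\partial+k)u_+\|^2+\|(\partial-k)u_-\|^2\big)+\tfrac{1-\theta}2\|\zeta\|^2 .
\end{equation}
We have $\|(\partial-k)u_-\|^2=\|\zeta\|^2+2k|u_-(0)|^2$ and $|m+k|\ge|m-k|$. So \eqref{eq:inplane} is at least
\[
\big(\tfrac{1+\theta}4|m-k|^2+\tfrac{3-\theta}4|m+k|^2\big)\|u_+\|^2\ge(|m|^2+k^2)\|u_+\|^2\ge|\omega|\|u_+\|^2 .
\]
The field $w=\PP_Dv$ is divergence-free and has the same curl as $v$, whence $\hat w_1+i\hat w_d=u_+$. Finally, $\hat w_1=i\partial\hat w_d/k$ and $\hat w_d(0)=0$ imply $\|u_+\|^2=\|\hat w_1\|^2+\|\hat w_d\|^2$.
\end{proof}

For localization we need a version with errors, in which the inertial and the viscous term may contain different fields.

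\begin{lem}\label{lem:graph}
There are $\ell_0,C>0$, depending only on $d$, with the following property. Let $D=\{\xi_d>\gamma(\xi')\}$, where $\gamma$ has Lipschitz constant at most $\ell\le\ell_0$. Let $v\in H^1(D)$ and $w\in L^2(D)$ with $\curl w\in L^2(D)$ satisfy
\begin{equation}\label{eq:residual}
|i\omega\<w,\eta\>+\<\nabla v,\nabla\eta\>|\le r\|\eta\|_\omega\qquad\forall\,\eta\in V_0(D).
\end{equation}
Then, with $R=r+\|\curl(w-v)\|+\|\div v\|+\ell\|\nabla v\|$,
\[
|\omega|^{1/2}\|\PP_Dw\|\le a(v)^{1/2}+CR .
\]
\end{lem}
\begin{proof}
\emph{Step~1:} Let $\gamma=0$. With $\phi$ from (ii), put $v'=v-\nabla\phi+\PP_D(w-v)$. This field is divergence-free, $\PP_Dv'=\PP_Dw$, and $\|\nabla(v'-v)\|\le R$. Thus the pair $(v',v')$ satisfies \eqref{eq:residual} with $R$ in place of $r$. The Lax--Milgram lemma gives some $v''\in V_0(D)$ with $\|v''\|_\omega\le\sqrt2R$ such that Lemma~\ref{lem:half} applies to $v'-v''$. The claim follows from the triangle inequality.

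\emph{Step~2:} In general, we use the regularized flattening map
\[
\Phi(\xi)=\big(\xi',\,\xi_d+(\varrho_{\xi_d}*\gamma)(\xi')\big),
\]
cf.\ \cite{Dah}, where $\varrho_s$ is a mollifier of width $s$. It satisfies $|\Phi'-I|+\xi_d|\Phi''|\le C\ell$. For small $\ell$, it is a bi-Lipschitz diffeomorphism from $\R^d_+$ onto $D$. Put
\[
\tilde v=v\circ\Phi,\qquad \tilde w=\Phi'^\top(w\circ\Phi).
\]
The second transformation preserves gradients, so $\|\PP_Dw\|\le(1+C\ell)\|\PP_{\R^d_+}\tilde w\|$. Further, $\curl\tilde w=\Phi'^\top((\curl w)\circ\Phi)\Phi'$. Hence
\[
\|\curl(\tilde w-\tilde v)\|+\|\div\tilde v\|\le CR,\qquad a(\tilde v)^{1/2}\le a(v)^{1/2}+CR.
\]
Given $\tilde\eta\in V_0(\R^d_+)$, define its Piola transform $\eta$ by $\eta\circ\Phi=\Phi'\tilde\eta/\det\Phi'$. Then $\div\eta=0$ and $\<w,\eta\>=\<\tilde w,\tilde\eta\>$. Hardy's inequality $\|\tilde\eta/\xi_d\|\le2\|\nabla\tilde\eta\|$ shows that $\eta\in V_0(D)$ and $\|\nabla(\eta\circ\Phi-\tilde\eta)\|\le C\ell\|\nabla\tilde\eta\|$. Therefore $\tilde v$ and $\tilde w$ satisfy \eqref{eq:residual} with $CR$ in place of $r$, and Step~1 applies.
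\end{proof}

\begin{prop}[High frequencies]\label{prop:sector}
Let $\Gamma$ be of class $C^1$, and let $\eps>0$. There is some $\omega_0$ such that, for $|\omega|\ge\omega_0$, every $v\in V$ with
\begin{equation}\label{eq:harm}
i\omega\<v,\eta\>+a(v,\eta)=0\qquad\forall\,\eta\in V_0
\end{equation}
satisfies $|\omega|\,\|\PP v\|^2\le(1+\eps)\,a(v)$.
\end{prop}
\begin{proof}
Otherwise there are solutions $v_n$ of \eqref{eq:harm} with $|\omega_n|\to\infty$, $|\omega_n|\|\PP v_n\|^2=1$ and $\limsup a(v_n)<1$.

\emph{Step~1:} We remove the weak limit. Along a subsequence, $v_n\rightharpoonup v_\infty$ in $V$, and $\PP v_\infty=0$. So $v_\infty$ is the gradient of a harmonic function, and it solves \eqref{eq:harm} for every $\omega$. Subtracting it leaves $\PP v_n$ unchanged and does not increase $\limsup a(v_n)$. We may thus assume that $\|v_n\|\to0$.

Let $w_n=\PP v_n$ and $u_n=|\omega_n|^{1/2}w_n$. By \eqref{eq:harm}, $\<u_n,\eta\>\to0$ for all $\eta\in V_0$. Hence $u_n\rightharpoonup0$ in $L^2$, and $u_n\to0$ in $H^{-1}$. Consequently,
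\begin{equation}\label{eq:pressure}
i\omega_nw_n-\Delta v_n+\nabla P_n=0\quad\text{with}\quad\|P_n\|=o(|\omega_n|^{1/2}).
\end{equation}

\emph{Step~2:} We localize. Fix $\ell\in(0,\ell_0]$. As $\Gamma$ is $C^1$, we can cover $\overline\Omega$ by finitely many balls $U_j$ with $\Omega\cap U_j=D_j\cap U_j$, where $D_j$ is a rotated domain as in Lemma~\ref{lem:graph}. For interior balls we take half-spaces. Choose real $\chi_j\in C_c^\infty(U_j)$ with $\sum_j\chi_j^2=1$ on $\overline\Omega$. For $\eta\in V_0(D_j)$, testing \eqref{eq:pressure} with $\chi_j\eta$ gives
\begin{multline*}
i\omega_n\<\chi_jw_n,\eta\>+\<\nabla(\chi_jv_n),\nabla\eta\>\\
=\<P_n,\nabla\chi_j\cdot\eta\>-\<\nabla v_n,\eta\nabla\chi_j^\top\>+\<v_n\nabla\chi_j^\top,\nabla\eta\>=o(1)\|\eta\|_{\omega_n}.
\end{multline*}
Both $\curl(\chi_j(w_n-v_n))$ and $\div(\chi_jv_n)$ are $O(\|v_n\|)$ in $L^2$. Lemma~\ref{lem:graph} yields
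\begin{equation}\label{eq:local}
\|\PP_{D_j}(\chi_ju_n)\|\le a(\chi_jv_n)^{1/2}+C\ell\|\chi_j\nabla v_n\|+o(1).
\end{equation}

\emph{Step~3:} We sum over $j$. Write $(I-\PP_{D_j})(\chi_ju_n)=\nabla\phi_n$, where $\phi_n$ is normalized so that it is bounded in $H^1(D_j\cap U_j)$. Since $u_n$ is orthogonal to $\nabla(\chi_j\phi_n)$, Rellich's theorem gives
\[
\|\nabla\phi_n\|^2=\<\chi_ju_n,\nabla\phi_n\>=-\<u_n,\phi_n\nabla\chi_j\>\to0 .
\]
So the projection in \eqref{eq:local} can be omitted. Moreover, $\sum_ja(\chi_jv_n)=a(v_n)+o(1)$. Minkowski's inequality now shows that
\[
1=\|u_n\|\le a(v_n)^{1/2}+C\ell\|\nabla v_n\|+o(1).
\]
Neither $C$ nor the bounded sequence $(\|\nabla v_n\|)$ depends on $\ell$. For small $\ell$ this is a contradiction.
\end{proof}

\subsection{Spectrum of the efficiency operator}

\begin{thm}[Recoverable energy]\label{thm:main}
Let the assumptions of Section~\ref{sec:ass} hold.
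\begin{enumerate}[(a)]
\item $Q$ is nonnegative and injective, and $\|Q\|<1$. In particular, $\Sa(x)>0$ for all $x\in X\setminus\{0\}$, and $\Sa(x)=\calH(x)$ if and only if $x$ is a potential flow.
\item $\ess Q$ does not depend on $b$, and it contains $[0,1/\sqrt2]$.
\item If $\Gamma$ is of class $C^1$, then $\ess Q=[0,1/\sqrt2]$.
\item Let $d\ge3$ and $0\in\Gp$. If $\Omega$ coincides near $0$ with the wedge $\{0<\xi_d<\delta\xi_1\}$, where $0<\delta\le1$, then $\max\ess Q\ge1-C\delta$ with a constant $C$ depending only on $d$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Since $M$ is bounded and $M\ge2$, we have $Q\ge0$ and $\|Q\|<1$. Let $Qx=0$ and $\varphi=Ex$. By \eqref{eq:EL}, $L\varphi=0$ in $V^*$, so $\varphi$ is smooth in $t>0$ with values in $V_0$. Let $U$ be a ball centered on $\Gp$ that does not meet $\overline{\Gw}$, and extend $\varphi$ and $b$ by zero to $\Omega\cup U$. Divergence-free test fields on this set restrict to elements of $V$. Hence the extension solves the Oseen equations there with a locally square integrable pressure, and it vanishes in $U\setminus\overline\Omega$.

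By the theorem of Fabre and Lebeau \cite{FL}, such a solution, with bounded convection field on a connected open set, is zero if it vanishes on a nonempty open subset for all times. Thus $x=0$. The remaining claims follow from Proposition~\ref{prop:formula}.

\medskip
By Lemma~\ref{lem:compact}, $\ess M$ does not depend on $b$. \emph{For the rest of the proof, let $b=0$.} A number $\kappa<1$ belongs to $\ess Q$ if and only if $\lambda=2/(1-\kappa)$ belongs to $\ess M$. Rigid motions and dilations of $\Omega$ change $M$ only by a unitary equivalence, as parabolic rescaling of time shows. They also preserve the constant in $\|\nabla v\|\le C\|v\|_V$.

\medskip
(b) \emph{Step~1:} We transplant the flow of Section~\ref{sec:shear} to the port. Let $\kappa$, $\eps$ and $\beta$ be as in Lemma~\ref{lem:mellin}. For $t,z\ge0$, put
\begin{align*}
F(t,z)&=\int_0^\infty k^{-1}\beta(k)e^{-k^2t}\big(\sin kz-\cos kz+e^{-kz}\big)\dd k,\\
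G(t,z)&=\int_0^\infty k^{-1}\beta(k)e^{-k^2t}\big(\sin kz-\cos kz-e^{-kz}\big)\dd k .
\end{align*}
These functions and their derivatives decay rapidly in $z$ and exponentially in $t$. They satisfy $F_t=G_{zz}$ and $G_t=F_{zz}$, and $F=F_z=G_{zz}=0$ at $z=0$. We extend $F$ by zero and $G$ by its first-order Taylor polynomial in $z$ to $z<0$. Then $F_t=G_{zz}$ holds for all $z$.

By Rademacher's theorem, $\Gamma$ has a tangent plane at some point of $\Gp$. Blowing up there, we find for each $n\in\mathbb N$ a similar copy $\Omega_n$ of $\Omega$ such that the cube $K_n=(-n,n)^d$ does not meet the wall and
\[
K_n\cap\{\xi_d>0\}\subset K_n\cap\Omega_n\subset\{\xi_d>-1/n\}.
\]
In the original coordinates, the cubes can be taken to shrink to that point. We work on $\Omega_n$ and write $z=\xi_d$. Fix $\chi\in C_c^\infty(K_1)$ with $\int\chi(\xi',0)^2\dd\xi'=1$, and set
\[
\chi_n=n^{(1-d)/2}\chi(\cdot/n),\qquad
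\varphi=(e_1\partial_d-e_d\partial_1)(\chi_nF),\qquad
\psi=(e_1\partial_d-e_d\partial_1)(\chi_nG).
\]
Then $\varphi\in W_0$ and $\psi\in W$. Below, $O$-terms for fields refer to $L^2(\Omega_n)$, and all implied constants decay exponentially in $t$. Each derivative of $\chi_n$ gains a factor $1/n$, so
\[
\nabla\varphi=\chi_nF_{zz}\,e_1e_d^\top+O(n^{-1}),\qquad\nabla\psi=\chi_nG_{zz}\,e_1e_d^\top+O(n^{-1}).
\]

\emph{Step~2:} We show that
\begin{equation}\label{eq:quasi}
\|\dot\varphi+A\psi\|_{V^*}+\|\dot\psi+A\varphi\|_{V_0^*}=O(n^{-1/2}).
\end{equation}
Let $\eta\in V$ with $\|\nabla\eta\|\le1$. As $\chi_nF_t=\chi_nG_{zz}$ lies in $H^1_0(\Omega_n)$, we have $\<\dot\varphi,\eta\>=\<\chi_nG_{zz},\partial_1\eta_d-\partial_d\eta_1\>$. Hence
\[
\<\dot\varphi,\eta\>+a(\psi,\eta)=(1+\theta)\<\chi_nG_{zz},\partial_1\eta_d\>+O(n^{-1}).
\]
The function $\Theta=\chi_n(G_z-G_z|_{z=0})$ also lies in $H^1_0(\Omega_n)$, so $\<\partial_d\Theta,\partial_1\eta_d\>=\<\partial_1\Theta,\partial_d\eta_d\>$. Since $\|\nabla\chi_n\|=O(n^{-1/2})$, we have $\nabla\Theta=\chi_nG_{zz}e_d+O(n^{-1/2})$. This bounds the first term in \eqref{eq:quasi}.

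Now let additionally $\eta\in V_0$, extended by zero. On the horizontal section of $K_n$ at height $z\ge-1/n$, its $L^2$-norm is at most $(z+1/n)^{1/2}$. In $\<\dot\psi,\eta\>$, the layer $z<0$ and the terms containing $\nabla\chi_n$ therefore contribute $O(n^{-1})$. Using $a(\varphi,\eta)=\<\nabla\varphi,\nabla\eta\>$, we get
\begin{align*}
\<\dot\psi,\eta\>+a(\varphi,\eta)&=\int_{z>0}\chi_n\,\partial_d(F_{zz}\eta_1)\dd\xi+O(n^{-1})\\
&=-F_{zz}(t,0+)\int_{z=0}\chi_n\eta_1\dd\xi'+O(n^{-1})=O(n^{-1/2}).
\end{align*}

\emph{Step~3:} We show that $\varphi(0)$ is an approximate eigenvector. For $v=\varphi+\psi$,
\[
\Ls\varphi=Av-(\dot\varphi+A\psi),\qquad Lv=(\dot\varphi+A\psi)+(\dot\psi+A\varphi).
\]
Let $x\in X_0$ with $\|x\|\le1$, and let $\eta=Ex$. Then $\nrm\eta\le\nrm{\Ls\eta}\le\|M\|^{1/2}$ by \eqref{eq:norms}. From \eqref{eq:EL}, \eqref{eq:quasi} and \eqref{eq:green} we obtain
\[
\<M\varphi(0),x\>=\ip{\Ls\varphi}{\Ls\eta}=\int_0^\infty\<\Ls\eta,v\>\dd t+O(n^{-1/2})=\<v(0),x\>+O(n^{-1/2}).
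\]
Thus $\|M\varphi(0)-\PP v(0)\|\to0$ as $n\to\infty$. Moreover,
\begin{align*}
\|\varphi(0)\|&\to\|\calC\beta-\calL\beta\|\ge1-\tfrac1{\sqrt2}>\tfrac14,\\
\|v(0)-\lambda\varphi(0)\|&\to\|2\calC\beta-\lambda(\calC\beta-\calL\beta)\|=\lambda\|\calL\beta-\kappa\,\calC\beta\|\le\lambda\eps .
\end{align*}
Transported unitarily back to $\Omega$, the fields $\varphi(0)$ tend weakly to zero, because their supports shrink to a point. Hence the distance from $\lambda$ to $\ess M$ is at most $4\lambda\eps$. Since $\eps$ was arbitrary, $\kappa\in\ess Q$.

\medskip
(c) Let $\kappa\in\ess Q$ with $\kappa>0$, so that $\lambda>2$. Choose $x_n\rightharpoonup0$ with $(M-\lambda)x_n\to0$, normalized such that $y_n=M(M-2)x_n$ has norm one.

\emph{Step~1:} We construct three flows driven by the same impulse. Define $p_n,q_n,s_n\in L^2(\R;V)$ by
\[
p_n(t)=A^{-1}\big(\Ls E(M-2)x_n\big)(t),\qquad q_n(-t)=A^{-1}\big(LEMx_n\big)(t),\qquad s_n(t)=e^{-tA_0}y_n
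\]
for $t>0$, and by zero on the other half-line. Here $A_0$ is the no-slip Stokes operator, which is associated with $a$ on $V_0$. Each $u\in\{p_n,q_n,s_n\}$ satisfies
\[
\int_\R\<-\dot\eta+A\eta,u\>\dd t=\<y_n,\eta(0)\>\qquad\forall\,\eta\in C_c^\infty(\R;V_0).
\]
For $p_n$ and $q_n$, these are the two identities in \eqref{eq:EL}. Consequently, the unitary Fourier transforms in time of
\[
g_n=s_n-p_n,\qquad h_n=p_n-q_n
\]
solve \eqref{eq:harm} for almost every $\omega$.

By \eqref{eq:EL}, $\nrm{p_n}^2\to1/\lambda$ and $\nrm{q_n}^2\to1/(\lambda-2)$. Further, $\nrm{s_n}^2=\frac12$. Integration by parts in $V_0\subset X_0\subset V_0^*$ gives $\ip{p_n}{s_n}=\<y_n,(M-2)x_n\>=\nrm{p_n}^2$. Therefore
\begin{equation}\label{eq:gh}
\ip{g_n}{s_n}=\nrm{g_n}^2\to\frac12-\frac1\lambda=\frac\kappa2,\qquad
\nrm{h_n}^2\to\frac1\lambda+\frac1{\lambda-2}=\frac{1-\kappa^2}{2\kappa}.
\end{equation}

\emph{Step~2:} We show that, for $u_n=g_n$ and for $u_n=h_n$,
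\begin{equation}\label{eq:halfder}
\int_\R|\omega|\,\|\PP\hat u_n\|^2\dd\omega\le\nrm{u_n}^2+o(1).
\end{equation}
Outside $[-1,1]$, $u_n$ tends to zero in the norm $\nrm\cdot$, by Lemma~\ref{lem:compact} and compactness of $e^{-A_0}$. The restriction to $[-1,1]$ tends to zero weakly. Its Fourier transform is uniformly bounded in $V$, and for each $\omega$ it tends to zero weakly in $V$, hence strongly in $L^2(\Omega)$. Thus $\int_{|\omega|\le\omega_0}\|\hat u_n\|^2\dd\omega\to0$ for every $\omega_0$. Applying Proposition~\ref{prop:sector} for $|\omega|\ge\omega_0$ and letting $\eps\to0$ gives \eqref{eq:halfder}.

\emph{Step~3:} We use causality. Consider
\[
J(u)=\operatorname{Re}\int_\R i\omega\<\PP\hat g_n,\PP\hat u\>\dd\omega .
\]
The integral converges absolutely for $u=g_n$ and $u=h_n$ by Step~2, and $J(g_n)=0$. Since $\hat s_n$ has values in $V_0$, \eqref{eq:harm} gives $i\omega\<\hat g_n,\hat s_n\>=-a(\hat g_n,\hat s_n)$. So the integral converges absolutely for $u=s_n$ as well, and $J(s_n)=-\nrm{g_n}^2$ by \eqref{eq:gh}. It follows that it converges absolutely for $q_n=s_n-g_n-h_n$. Hence
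\[
c(t)=\int_\R\<\PP g_n(t+\tau),\PP q_n(\tau)\>\dd\tau=\int_\R e^{i\omega t}\<\PP\hat g_n,\PP\hat q_n\>\dd\omega
\]
is continuously differentiable. It vanishes for $t\le0$, because $g_n$ is supported in $[0,\infty)$ and $q_n$ in $(-\infty,0]$. Thus $J(q_n)=c'(0)=0$, and so $J(h_n)=-\nrm{g_n}^2$.

The Cauchy--Schwarz inequality and \eqref{eq:halfder} now give $\nrm{g_n}^2\le\nrm{g_n}\,\nrm{h_n}+o(1)$. By \eqref{eq:gh}, this means $\kappa^2\le1-\kappa^2$, that is, $\kappa\le1/\sqrt2$. Together with (b), this proves (c).

\medskip
(d) Let $v\in V\cap X_0$ and $\varphi=Ev$. By \eqref{eq:norms},
\begin{equation}\label{eq:lower}
\|v\|^4=-2\int_0^\infty\<\varphi,v\>\<\dot\varphi,v\>\dd t\le\|v\|_{V_0^*}\|v\|_V\<Mv,v\>.
\end{equation}
Fix a nonzero function $f\in C_c^\infty((1,2)^{d-1})$ of $\xi'$, and define on the wedge
\[
v=\frac{\partial_2f}{\xi_1}\Big(e_1+\frac{\xi_d}{\xi_1}e_d\Big)-\frac{\partial_1f}{\xi_1}\,e_2 .
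\]
This field is divergence-free and tangent to both faces. On $n\Omega$ with large $n$, it therefore defines an element of $V\cap X_0$. We have $\|v\|^2\ge\delta/C$ and $\|v\|_V^2\le C\delta$. Poincar\'e's inequality across the gap gives $\|v\|_{V_0^*}\le2\delta\|v\|$. By \eqref{eq:lower}, $\<Mv,v\>\ge\|v\|^2/(C\delta)$ with a new constant $C$. Scaled back to $\Omega$ and normalized, these fields tend weakly to zero. Hence $\max\ess M\ge1/(C\delta)$.
\end{proof}

The same constant governs the cost of creating a vortical flow.

\begin{cor}[Withdrawal and supply]\label{cor:round}
Let the assumptions of Section~\ref{sec:ass} hold, let $\Gamma$ be of class $C^1$, and let $\eps>0$. There is a closed subspace $Y\subset X_0$ of finite codimension such that, for all $x\in Y$,
\begin{enumerate}[(a)]
\item $\Sa(x)\le(1/\sqrt2+\eps)\,\calH(x)$;
\item every trajectory from rest to $x$ is supplied with at least the energy $(\sqrt2-\eps)\,\calH(x)$.
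\end{enumerate}
In \textup{(a)}, $1/\sqrt2$ cannot be replaced by a smaller number.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}, $\max\ess M_{\pm b}=4+2\sqrt2$. Let $Y$ be the intersection of the spectral subspaces of $M_b$ and $M_{-b}$ for $[2,4+2\sqrt2+\eps']$, with a small $\eps'>0$. This gives (a). The constant is optimal because $1/\sqrt2\in\ess Q$.

For (b), let $v$ be a trajectory with $v(0)=0$ and $v(T)=x$. Put $\check v(t)=v(T-t)$, extended by zero for $t>T$. Then $\Ls_{-b}\check v$ has values in $V_0^\perp$. With $\eta=E_{-b}x$, \eqref{eq:green} and \eqref{eq:EL} give
\[
\|x\|^2=-\int_0^\infty\<L_{-b}\eta,\check v\>\dd t\le\<(M_{-b}-2)x,x\>^{1/2}\,\nrm{\check v}.
\]
So the dissipated energy is at least $\|x\|^2/(2+2\sqrt2+\eps')$. As $\eps'\to0$, this tends to $(\sqrt2-1)\calH(x)$, and the claim follows from \eqref{eq:balance}.
\end{proof}

Thus a state in $Y$ returns at most about half of the energy spent on creating it.

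\begin{rem}
\leavevmode
\begin{enumerate}[(a)]
\item The finitely many exceptional modes can occur. Let $d\ge3$ and $b=0$, and take a smooth domain that agrees with the wedge near the support of the field $v$ in the proof of Theorem~\ref{thm:main}\,(d), with both faces in the port. Then \eqref{eq:lower} gives $\|Q\|\ge1-C\delta$.
\item Restricting the actuators can only decrease the available storage and increase the required supply. Both bounds in Corollary~\ref{cor:round} therefore persist, for instance, under pure pressure control or with finitely many inputs.
\item Parts (a) and (b) of Theorem~\ref{thm:main} apply to the cylinder considered in \cite{RS}, and part (c) applies once its rims are rounded. We have not determined $\max\ess Q$ for right-angled rims. The theorem only places it in $[1/\sqrt2,1)$.
\end{enumerate}
\end{rem}

\section{Conclusion}
We have compared the kinetic energy of a boundary controlled Oseen flow with the energy that its port can deliver. The two agree exactly on potential flows. For the vortical part on $C^1$ domains, their ratio is described by an operator with essential spectrum $[0,1/\sqrt2]$. Shape, viscosity, tangential convection and the position of the port affect the spectrum of this operator only through isolated eigenvalues above $1/\sqrt2$. In dimension $d\ge3$, sufficiently sharp edges in the port raise this threshold.

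\end{document}
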